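# On second order points of bound constrained problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of finding second order points of a bound constrained problem depends on the dimension $n$ when the Hessian is available only through matrix-vector products. The gradient and the Hessian are assumed to be Lipschitz continuous with known constants. Nothing is assumed about the multipliers. A randomized algorithm is presented that finds, with high probability, a point whose projected gradient has norm at most $\epsilon$ and whose unscaled reduced Hessian has no eigenvalue below $-\gamma$. It needs $\tilde O((\epsilon^{-2}+\gamma^{-3})\gamma^{-1/2})$ gradients and products, and $n$ enters only through logarithms. The situation changes if negative curvature must also be excluded along directions that leave degenerate bounds. For small $\gamma$ and $n/\ln n$ at least of order $\gamma^{-3}$, every randomized algorithm then needs $\Omega(n\gamma^{-3})$ evaluations. This bound is attained by assembling the full Hessian and minimizing the quadratic model globally in each iteration.

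**Key words**

Large scale bound constrained minimization, degeneracy, negative curvature, Hessian-vector products, Chebyshev filter, evaluation complexity

## 1 Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\prod_{i=1}^n[l_i,u_i], \tag{BCP}$$

where $l_i<u_i$ and infinite bounds are allowed. The function $f$ is twice continuously differentiable near $\Omega$. A point $x^0\in\Omega$ and constants $L,\rho,\Delta$ are given such that, for $x,y\in\Omega$,

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|,\qquad f(x^0)-\inf_\Omega f\le\Delta. \tag{1}$$

One *evaluation* returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)p$ for a chosen feasible $x$ and a chosen vector $p$. Arithmetic is exact.

Two second order conditions are in use. The weak one involves the projected gradient $P(\nabla f(x))$ and the set $\mathcal F(x)$ of free variables:

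$$\|P(\nabla f(x))\|\le\epsilon,\qquad \lambda_{\min}\big(\nabla^2f(x)_{\mathcal F(x)}\big)\ge-\gamma. \tag{W}$$

The strong one, in the form of [CGT18], also covers steps that leave active bounds:

$$\nabla f(x)^Td+\tfrac12d^T\nabla^2f(x)d\ge-\gamma^3/\rho^2\qquad\text{whenever } x+d\in\Omega,\ \|d\|\le\gamma/\rho. \tag{S}$$

Their exact counterparts agree at stationary points that satisfy strict complementarity.

Felkel [Fel98] combined gradient projection, as in [MT91], with truncated Lanczos decompositions of the reduced Hessian. His convergence theorem assumes strict complementarity and an accurate approximation of the smallest eigenvalue. His final Lanczos run uses an enlarged set of variables in order to look for negative curvature at degenerate points. This raises the question of what a small number of products can guarantee when both assumptions are dropped.

Without bounds, second order points are found with $\tilde O(\epsilon^{-7/4})$ evaluations for $\gamma=\sqrt\epsilon$, and the dimension enters only through logarithms [CDHS18]. With bounds, a negative curvature step may be cut short and achieve nothing except that one variable becomes active. This can happen $n$ times in succession. Lu et al. [LRY+20] obtain a condition of type (W) in $O(\epsilon^{-5/2})$ iterations, with work per iteration polynomial in the dimension and the number of constraints. The methods of [OW21, XW24] have smaller exponents, but they control the Hessian only after variables near a bound have been scaled by their distance to it. On a cube of diameter one, such a scaled curvature condition holds everywhere once $n$ is large. The analysis of perturbed proximal steps in [DDD22] needs a Moreau envelope with a locally Lipschitz Hessian, which can fail at degenerate points. For (S), the NP-hardness of copositivity [MK87] restricts the arithmetic, but says nothing about the number of evaluations.

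In section 2 we construct a procedure that decreases a quadratic model or reaches a face on which the model is nearly convex. It takes polylogarithmically many rounds, however many variables have to be fixed. Random steps that keep activated constraints appear in [LM15, AJY19]. The new element is an identity that links the expected decrease in one round to the loss of negative spectrum of the reduced Hessian.

In section 3 this procedure is combined with projected gradient steps. Under (1) and for $\gamma\le L$, a point satisfying (W) is found with high probability using

$$\tilde O\Big(\Big(1+\frac{L\Delta}{\epsilon^2}+\frac{\rho^2\Delta}{\gamma^3}\Big)\sqrt{\frac L\gamma}\,\Big) \tag{2}$$

evaluations (theorem 3.1). For $\gamma=\sqrt{\rho\epsilon}$ the order is $\epsilon^{-9/4}$. To our knowledge this is the first bound for (W) that is polylogarithmic in $n$ and requires no nondegeneracy.

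Section 4 treats (S). Its evaluation complexity is $\Theta(n\rho^2\Delta/\gamma^3)$, also for randomized algorithms, provided $\gamma/L$ is small and $\rho^2\Delta/\gamma^3$ lies between a large constant and a small multiple of $n/\ln n$ (theorem 4.1).

### Notation

Norms are Euclidean or spectral unless indicated otherwise. We put $\mathcal F(x)=\{i:l_i<x_i<u_i\}$, and $\Omega(x)$ is the face of $\Omega$ on which the variables outside $\mathcal F(x)$ keep their values $x_i$. The vector $P(\nabla f(x))$ arises from $\nabla f(x)$ by setting to zero the positive components at lower bounds and the negative components at upper bounds. The projection onto $\Omega$ is $P_\Omega$. A principal submatrix of $H$ is written $H_{\mathcal F}$, and an empty matrix has $\lambda_{\min}=+\infty$. Vectors indexed by $\mathcal F$ are padded with zeros. The symbol $\tilde O$ hides a polynomial in the logarithms of $n$, $L/\gamma$, the inverse failure probability and the first factor in (2).

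## 2 Quadratic problems on a face

In this section $x\in\Omega$, $0<\gamma\le L$ and $\eta>0$ are fixed, and

$$q(y)=g^T(y-x)+\tfrac12(y-x)^TH(y-x),\qquad H=H^T,\quad\|H\|\le L .$$

### 2.1 Outline of the algorithm

Negative curvature is removed level by level. On level $0<\mu\le L/4$ we use the polynomial

$$p_\mu(t)=T_\nu\Big(1-2\,\frac{t+\mu}{L+\mu}\Big),\qquad \nu=\Big\lceil\frac{\ln(20\sqrt n)}{2\varphi}\Big\rceil,\qquad \sinh^2\varphi=\frac{\mu}{L+\mu},$$

where $T_\nu$ is the Chebyshev polynomial. Applying $p_\mu(H_{\mathcal F})$ to a vector by the three-term recurrence takes $\nu=O(\sqrt{L/\mu}\,\ln 2n)$ products. The remaining parameters are

$$\Lambda=\lceil\log_2(2L/\gamma)\rceil,\qquad G=\Lambda(1+3\ln(200n)),\qquad R=\lceil400(G+10^4)\rceil,$$

$$a=400\eta/R,\qquad r=200\sqrt{R\eta/\gamma}. \tag{3}$$

**Algorithm 2.1 (FRA)**
*Given a sample size $J$, set $y=x$, $\mu=L/4$ and $t=0$.*

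**Step 1** *Put $\mathcal F=\mathcal F(y)$. Let $\hat\tau$ be the average of $\|p_\mu(H_{\mathcal F})\zeta\|^2$ over $J$ independent standard normal vectors $\zeta$.*

**Step 2** *If $\hat\tau\ge50n$ go to Step 3. Otherwise go to Step 5 if $\mu\le\gamma/4$, and halve $\mu$ and return to Step 1 if $\mu>\gamma/4$.*

**Step 3** *Put $K=8\mu$. Draw a new standard normal vector $\zeta$ and an independent exponential variable $\theta$ with mean one. Set*

$$s=\sqrt{\frac{a\theta}{K\hat\tau}}\;p_\mu(H_{\mathcal F})\zeta$$

*and compute $y^+$ by (PRX) with $w=y+s$.*

**Step 4** *If $\|y^+-x\|>r$, replace $y$ by the last point of the segment $[y,y^+]$ within distance $r$ of $x$ and go to Step 5. Otherwise set $y=y^+$ and $t=t+1$, and return to Step 1 if $t<R$.*

**Step 5** *If $q(y)\le-2\eta$ return $y$ with status "descent". Otherwise, if this step was entered from Step 2 and $q(y)\le2\eta$, return $y$ with status "flat". In all other cases report "failure".* ■

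**Algorithm 2.2 (PRX)**
*Given $y,w,K$, put $h(z)=q(z)+\frac K2\|z-w\|^2$ and $\vartheta=K/(5200nL)$.*

**Step 1** *Starting at $y$, apply $\lceil\sqrt{6L/K}\,\ln(2/\vartheta)\rceil$ accelerated projected gradient steps to $h$ on $\Omega(y)$, with convexity parameter $K/2$ and smoothness parameter $3L$. Call the result $\tilde y$.*

**Step 2** *Put $\beta=(8\vartheta\max\{h(y)-h(\tilde y),0\}/K)^{1/2}$. Move each component of $\tilde y$ that is within $\beta$ of a bound to its nearest bound. Return the resulting point $y^+$.* ■

An execution of Steps 3 and 4 of (FRA) is called a *round*. There are at most $\Lambda$ levels, and $\gamma<K\le2L$ on all of them. No active variable is released.

We call the estimate in Step 1 *accurate* if $\tau/2\le\hat\tau\le2\tau$, where $\tau=\operatorname{tr}p_\mu(H_{\mathcal F})^2$. By the tail bounds for weighted $\chi^2$ sums in [LM00, Lemma 1], an estimate is inaccurate with probability at most $2e^{-J/16}$.

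### 2.2 Convergence analysis

The negative spectrum on a face is measured by

$$\Psi(\mathcal F)=\operatorname{tr}\psi(H_{\mathcal F}),\qquad \psi(t)=\begin{cases}p_\mu(t)^2-1& t\le-\mu,\\0&t\ge-\mu.\end{cases}$$

**Lemma 2.1** *Let $\lambda_{\min}(H_{\mathcal F})\ge-4\mu$, $K=8\mu$ and $\mathcal F'\subset\mathcal F$. Let $M$ be $K(KI+H_{\mathcal F'})^{-1}$, padded with zeros. Then*

$$\Psi(\mathcal F')\le\Psi(\mathcal F)\le(200n)^3,\qquad \operatorname{tr}\big(p_\mu(H_{\mathcal F})^2M\big)\ge\tfrac87\Psi(\mathcal F'). \tag{4}$$

*If an accurate estimate satisfies $\hat\tau<50n$, then $\lambda_{\min}(H_{\mathcal F})>-2\mu$. If it satisfies $\hat\tau\ge50n$, then $\Psi(\mathcal F)\ge\frac{24}{25}\tau\ge1$.*

**Proof:** The function $\psi$ is convex and nonincreasing, and $\psi\le p_\mu^2\le\psi+1$ on $(-\infty,L]$. At $t=-2\mu$ the argument of $T_\nu$ is $\cosh2\varphi$. At $t=-4\mu$ it is at most $\cosh4\varphi$. As $\varphi\le1/\sqrt5$,

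$$p_\mu(-2\mu)\ge10\sqrt n,\qquad p_\mu(-4\mu)\le e^{4\nu\varphi}\le2400n .$$

The second inequality gives the upper bound on $\Psi(\mathcal F)$. If $\hat\tau<50n$ then $\tau<100n$, and the first inequality excludes eigenvalues $\le-2\mu$. If $\hat\tau\ge50n$ then $\tau\ge25n$, and we use $\Psi(\mathcal F)\ge\tau-n$.

Let $v_i$ be orthonormal eigenvectors of $H_{\mathcal F'}$ with eigenvalues $\lambda_i$. Since $v_i^TH_{\mathcal F}v_i=\lambda_i$, Jensen's inequality gives

$$v_i^Tp_\mu(H_{\mathcal F})^2v_i\ge v_i^T\psi(H_{\mathcal F})v_i\ge\psi(\lambda_i).$$

Summing the second inequality proves $\Psi(\mathcal F')\le\Psi(\mathcal F)$. Summing with the positive weights $K/(K+\lambda_i)$ proves the trace inequality, because the weight is at least $8/7$ whenever $\psi(\lambda_i)>0$. ■

By induction, $\lambda_{\min}(H_{\mathcal F(y)})\ge-4\mu$ holds throughout (FRA) as long as all estimates are accurate. We assume this inequality in the next three lemmas. Then $h$ is $K/2$-strongly convex on $\Omega(y)$. Denote its minimizer on this face by $z(w)$ and its minimum by $e(w)$.

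**Lemma 2.2** *The point computed by (PRX) satisfies $y^+\in\Omega(y)$, $\mathcal F(y^+)\subset\mathcal F(z(w))$ and*

$$h(y^+)\le0.99\,e(w)+0.01\,h(y). \tag{5}$$

**Proof:** Write $z=z(w)$ and $E=h(y)-h(z)$. After $k$ steps the accelerated method has error at most $2(1-\sqrt{K/(6L)})^kE$ [Bec17, Theorem 10.42]. Hence $h(\tilde y)-h(z)\le\vartheta E$, and

$$\|\tilde y-z\|^2\le4\vartheta E/K\le\beta^2\le8\vartheta E/K .$$

Every variable active at $z$ is therefore active at $y^+$, and $\|y^+-z\|\le2\sqrt n\,\beta$.

Within the face, only variables active at $z$ contribute to $\nabla h(z)^T(y^+-z)$. Such a variable contributes zero unless it was moved to the opposite bound. In that case $|y_i^+-z_i|\le2|\tilde y_i-z_i|$. By the signs of the multipliers,

$$\nabla h(z)^T(y^+-z)\le2\nabla h(z)^T(\tilde y-z)\le2\vartheta E .$$

Thus $h(y^+)-h(z)\le(2+48nL/K)\vartheta E\le E/100$. ■

The face containing $z(y+s)$ depends on $s$ in a complicated way. The exponential factor in Step 3 is chosen so that only a trace over this face has to be controlled.

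**Lemma 2.3** *Let $M(w)$ be the matrix of lemma 2.1 for $\mathcal F'=\mathcal F(z(w))$. On the affine hull of $\Omega(y)$ the gradient $\nabla e(w)=K(w-z(w))$ is $K$-Lipschitz. Let $s=\sqrt\theta\,\xi$, where $\xi\sim N(0,\Sigma)$ is supported on $\mathcal F(y)$ and $\theta$ is an independent exponential variable with mean one. Then*

$$\mathbb E\,e(y+s)-e(y)=\frac K2\Big(\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\big(\Sigma M(y+s)\big)\Big). \tag{6}$$

**Proof:** Strong convexity makes $z(\cdot)$ continuous and gives the formula for $\nabla e$. Fix which variables of $z(w)$ are at their lower bounds, at their upper bounds and free. By the optimality conditions, the set of $w$ with this pattern is convex, and on it $z(w)$ is affine with linear part $M(w)$. There are finitely many patterns, and $0\preceq M(w)\preceq2I$. This proves the Lipschitz bound.

On any affine subspace, almost every point lies in the interior, relative to that subspace, of its pattern set. So the derivative of $\nabla e$ along the range of $\Sigma$ is $K(I-M(w))$ at almost every point of $y+\operatorname{range}\Sigma$. For $\phi(t)=\mathbb E\,e(y+\sqrt t\,\xi)$, Gaussian integration by parts yields

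$$\phi'(t)=\frac K2\,\mathbb E\operatorname{tr}\Big(\Sigma\big(I-M(y+\sqrt t\,\xi)\big)\Big).$$

Now use $\int_0^\infty\phi(t)e^{-t}dt-\phi(0)=\int_0^\infty\phi'(t)e^{-t}dt$. ■

For a round starting at $y$ we define

$$d=1-\frac{\Psi(\mathcal F(z(y+s)))}{\Psi(\mathcal F(y))}\in[0,1],\qquad Y=0.99\big(e(y+s)-q(y)\big)+0.005K\|s\|^2 .$$

By (5), $q(y^+)\le q(y)+Y$. The next lemma shows that a round either decreases $q$ or removes a fixed fraction of $\Psi$, in expectation.

**Lemma 2.4** *Condition on the past of a round with accurate estimate, and put $Z=Y-2ad$. Then*

$$\mathbb E\,K\|s\|^2\le2a,\qquad \mathbb EZ\le-a/50,\qquad \operatorname{Var}Z\le1050\,a\,|\mathbb EZ| .$$

**Proof:** Here $\Sigma=\frac a{K\hat\tau}p_\mu(H_{\mathcal F})^2$, so $b=K\operatorname{tr}\Sigma=\mathbb EK\|s\|^2$ lies in $[a/2,2a]$. Lemmas 2.1 and 2.3 give

$$\mathbb E\,e(y+s)-e(y)\le\frac b2\Big(1-\frac87\cdot\frac{24}{25}(1-\mathbb Ed)\Big)\le-\frac b{21}+\frac35\,b\,\mathbb Ed .$$

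With $D=q(y)-e(y)\ge0$ it follows that

$$\mathbb EZ\le-D/2-a/50. \tag{7}$$

Strong convexity gives $D\ge\frac K4\|y-z(y)\|^2$, that is, $\|\nabla e(y)\|^2\le4KD$. Since $\nabla e$ is $K$-Lipschitz,

$$Z=-0.99D+0.99\nabla e(y)^Ts+V-2ad,\qquad |V|\le\tfrac K2\|s\|^2 .$$

We have $\mathbb E(\nabla e(y)^Ts)^2\le8aD$ and $\operatorname{Var}(2ad)\le a^2$. From $\mathbb E\theta^2=2$ and $\mathbb E\|\xi\|^4\le3(\operatorname{tr}\Sigma)^2$ we get $\mathbb EV^2\le6a^2$. Hence $\operatorname{Var}Z\le24aD+21a^2$, and (7) completes the proof. ■

**Theorem 2.1** *(FRA) uses $O(RJ\sqrt{L/\gamma}\,\ln(2nL/\gamma))$ products with $H$. A returned point is feasible and satisfies $\|y-x\|\le r$. If all estimates are accurate, the status "flat" implies $\lambda_{\min}(H_{\mathcal F(y)})\ge-\gamma/2$. The probability that all estimates are accurate and "failure" is reported is at most $1/5$.*

**Proof:** There are at most $R$ rounds and $R+\Lambda$ estimates, which gives the count. The eigenvalue bound follows from lemma 2.1.

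For the last statement, stop the process at the first inaccurate estimate. Index the rounds by $j$, and put $Z_j=0$, $s_j=0$ after the process has stopped. We use the inequality of Dubins and Savage [DS65]: if square integrable martingale differences $X_j$ have conditional variances $v_j$, then for $A,B>0$

$$\Pr\Big(\sum_{j\le t}X_j\ge A\sum_{j\le t}v_j+B\ \text{ for some }t\Big)\le\frac1{1+AB}.$$

Apply it to $Z_j$ minus its conditional mean, with $A=1/(2100a)$ and $B=20000a$. By lemma 2.4, with probability at least $9/10$,

$$\sum_{j\le t}Z_j\le(20000-t/100)\,a$$

for every executed round $t$.

On one level, $\Psi$ lies in $[1,(200n)^3]$ at the start of each round. By lemmas 2.1 and 2.2, round $j$ multiplies it by at most $1-d_j\le e^{-d_j}$. The $d_j$ of that level therefore sum to at most $1+3\ln(200n)$, where the first term accounts for the last round. So $\sum_jd_j\le G$. After $t$ rounds within the ball of radius $r$ we obtain

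$$q(y)\le(2G+20000-t/100)\,a\le2\eta\,(1-2t/R).$$

This excludes "failure" if Step 5 is entered from Step 2, or after $R$ such rounds.

It remains to treat an exit from the ball. By (5) and convexity, $h(\hat y)\le h(y)$ for each $\hat y\in[y,y^+]$. Using $\|\hat y-y\|^2\le2\|\hat y-y-s\|^2+2\|s\|^2$, we get

$$q(\hat y)\le q(y)-\tfrac K4\|\hat y-y\|^2+K\|s\|^2. \tag{8}$$

By Markov's inequality, $\sum_jK_j\|s_j\|^2\le20Ra=8000\eta$ with probability at least $9/10$. A polygon with at most $R$ edges that reaches distance $r$ has squared edge lengths summing to at least $r^2/R$. Adding (8) over the rounds gives, at the exit point,

$$q\le8000\eta-\frac{\gamma r^2}{4R}=-2000\eta .$$

The status is then "descent". ■

## 3 Bound constrained problems

### 3.1 Outline of the algorithm

Given $\epsilon>0$, $0<\gamma\le L$ and $0<\delta<1$, take $\Lambda$ and $R$ as in section 2 and put

$$\eta=\min\Big\{\frac{\epsilon^2}{32L},\ \frac{\gamma^3}{4\cdot10^{12}\rho^2R^3}\Big\},\quad N=\Big\lceil\frac{2\Delta}\eta+2+6\ln\frac2\delta\Big\rceil,\quad J=\Big\lceil16\ln\frac{4N(R+\Lambda)}\delta\Big\rceil .$$

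The second term in $\eta$ is omitted if $\rho=0$.

**Algorithm 3.1 (PFA)**
*For $k=0,\dots,N-1$ perform the following steps.*

**Step 1** *Run (FRA) with $x=x^k$, $g=\nabla f(x^k)$ and $H=\nabla^2f(x^k)$.*

**Step 2** *In case of "failure" set $x^{k+1}=x^k$. In case of "descent" set $x^{k+1}=y$. In both cases begin the next iteration.*

**Step 3** *In case of "flat" compute $z=P_\Omega(y-\nabla f(y)/L)$. If $\|z-y\|^2>8\eta/L$, set $x^{k+1}=z$ and begin the next iteration.*

**Step 4** *Stop and return $\hat x$, where $\hat x_i=z_i$ if $z_i\in\{l_i,u_i\}$ and $\hat x_i=y_i$ otherwise.* ■

Only Step 3 releases variables. Step 4 may activate further ones, which cannot decrease the smallest eigenvalue of a fixed reduced matrix.

### 3.2 Convergence analysis

**Theorem 3.1** *Let (1) hold and $0<\gamma\le L$. With probability at least $1-\delta$, (PFA) returns a point $\hat x\in\Omega$ satisfying (W). It uses*

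$$O\big(NRJ\sqrt{L/\gamma}\,\ln(2nL/\gamma)\big)$$

*evaluations, which is of the order (2). It needs $O(n)$ storage and $O(n)$ further operations per evaluation.*

**Proof:** By (3) and the choice of $\eta$ we have $\rho r\le10^{-4}\gamma/R$. Hence $\rho r^3/6\le\eta$ and $2\rho r\le\gamma/2$. So a point returned by (FRA) satisfies

$$f(y)\le f(x^k)+q(y)+\eta .$$

The status "descent" thus decreases $f$ by at least $\eta$. The status "flat" gives $f(y)\le f(x^k)+3\eta$. If Step 3 accepts $z$, then

$$f(z)\le f(y)-\tfrac L2\|z-y\|^2\le f(x^k)-\eta .$$

The algorithm therefore stops within its first $\lfloor\Delta/\eta\rfloor+1\le N/2$ iterations without "failure".

The probability that some estimate is inaccurate is at most $2N(R+\Lambda)e^{-J/16}\le\delta/2$. By theorem 2.1, each iteration has conditional probability at most $1/5$ of failing with accurate estimates. By the Azuma–Hoeffding inequality, more than $N/2$ such failures occur with probability at most $e^{-0.18N}\le\delta/2$. So, with probability at least $1-\delta$, Step 4 is reached and all estimates are accurate.

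In Step 4 we have $\|\hat x-y\|\le\|z-y\|\le\sqrt{8\eta/L}\le r$. If $z_i=l_i$ then $(\nabla f(y))_i\ge0$, and if $z_i=u_i$ then $(\nabla f(y))_i\le0$. For all other indices $|(\nabla f(y))_i|=L|z_i-y_i|$. Consequently

$$\|P(\nabla f(\hat x))\|\le L\|z-y\|+L\|\hat x-y\|\le\sqrt{32L\eta}\le\epsilon .$$

Finally $\mathcal F(\hat x)\subset\mathcal F(y)$ and $\|\hat x-x^k\|\le2r$. By theorem 2.1,

$$\lambda_{\min}\big(\nabla^2f(\hat x)_{\mathcal F(\hat x)}\big)\ge-\gamma/2-2\rho r\ge-\gamma .$$

The cost follows from theorem 2.1. Apart from products with $H$, only vector operations and componentwise projections are used. ■

**Remark 3.1** *Condition (W) is a backward error statement. A point $\hat x$ satisfying it is a strict local minimizer on $\Omega$ of $f(x)-c^Tx+\gamma\|x-\hat x\|^2$ for some $c$ with $\|c\|\le2\epsilon$. To see this, take $c=P(\nabla f(\hat x))$ and add a small vector that makes all multipliers nonzero. The second order sufficient condition then holds.* ■

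**Remark 3.2** *Run (PFA) repeatedly with $\epsilon,\gamma\to0$ and summable $\delta$. Almost surely, every accumulation point of the results is stationary and has a positive semidefinite reduced Hessian. Indeed, a variable that is free in the limit is eventually free along the converging subsequence. This is the conclusion of [Fel98, Theorem 3.1] on accumulation points, obtained for a different algorithm and without its assumptions on complementarity and on the Lanczos approximation.* ■

## 4 Directions that leave the face

We now show that no comparable result holds for (S). First a sparse nonnegative direction of negative curvature is hidden in a random matrix. Then many such matrices are placed one after another on the same variables. The Gaussian model of adaptive products is that of [SER18], the componentwise treatment of the posterior is in the spirit of [CMW20], and the chaining follows the idea of [CDHS20].

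### 4.1 One degenerate saddle point

Let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered normal variables, with variance $2/m$ on the diagonal and $1/m$ elsewhere. Independently, let $b$ have independent Bernoulli($\alpha$) components. Put

$$v=\frac b{\sqrt{\alpha m}},\qquad \hat v=\frac v{\|v\|},\qquad H=W-\frac15vv^T+\frac1{10}I+\frac{C_1}m\mathbf 1\mathbf 1^T. \tag{9}$$

**Lemma 4.1** *There are absolute constants $C_1,c_1>0$ and $0<\alpha\le10^{-5}$ such that, for large $m$, the following holds with probability at least $1-e^{-c_1m}$. We have $0.9\le\|v\|\le1.1$, $\|H\|\le C_1+4$ and $\hat v^TH\hat v\le-1/20$. Moreover every $x\ge0$ satisfies*

$$x^THx\ge\|x\|^2/25\qquad\text{or}\qquad\big(v^Tx\ge\|x\|/2\ \text{ and }\ \hat v^THx\le0\big). \tag{10}$$

**Proof:** Put $\omega=10^{-3}$. A fixed principal submatrix of $W$ of order $j$ has norm greater than $2\sqrt{j/m}+t$ with probability at most $2e^{-mt^2/4}$ [DS01, Theorem II.11]. By a union bound there is an absolute $\delta_0>0$ such that, except with exponentially small probability, $\|W\|\le3$ and all principal submatrices of order at most $2\delta_0m$ have norm at most $\omega$.

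Choose $C_1=9/(\omega^2\delta_0)$ and $\alpha\le\min\{10^{-5},\omega^2/(2C_1)\}$. The bounds on $\|v\|$ follow from Hoeffding's inequality, and they give the bound on $\|H\|$. Put $\sigma(x)=\sqrt{C_1/m}\,\|x\|_1$. Then $\sigma(\hat v)^2=C_1\alpha\|v\|^2\le\omega^2$.

Split $x=x'+x''$, where $x'$ contains the components exceeding $\|x\|_1/(\delta_0m)$. There are at most $\delta_0m$ of them, and $3\|x''\|\le\omega\sigma(x)$. Hence for $x,\tilde x\ge0$

$$|x^TW\tilde x|\le\omega\big(\|x\|\|\tilde x\|+\sigma(x)\|\tilde x\|+\|x\|\sigma(\tilde x)\big).$$

This gives $\hat v^TH\hat v\le0.1-0.162+\omega+3\omega^2<-1/20$ and

$$x^THx\ge0.09\|x\|^2+\tfrac12\sigma(x)^2-\tfrac15(v^Tx)^2 .$$

If the first alternative in (10) fails, then $v^Tx>\|x\|/2$ and $v^Tx>\sigma(x)$. Therefore

$$\hat v^THx\le\Big(\frac{1}{10\|v\|}-\frac{\|v\|}5+5\omega\Big)v^Tx\le0 .\qquad ■$$

**Lemma 4.2** *There is an absolute $c_2>0$ with the following property for large $m$. If a randomized algorithm adaptively multiplies $H$ by vectors $x^1,\dots,x^k$ with $k\le c_2m$, then with probability at least $1-e^{-c_2m}$*

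$$|v^Tx^t|\le5\sqrt\alpha\,\|x^t\|\qquad\text{for all }t .$$

**Proof:** The last two terms of (9) are known. By Gram–Schmidt we may take the $x^t$ orthonormal, provided we bound the projection of $v$ on their span. Put $\xi_t=v^Tx^t$, and let $\Pi_t$ project on the orthogonal complement of $x^1,\dots,x^{t-1}$.

By symmetry, only the part of the $t$-th answer in the range of $\Pi_t$ is new. By orthogonal invariance, given $v$ and the past, $\Pi_tWx^t$ is centered normal with covariance $(\Pi_t+x^t(x^t)^T)/m$. The answers can therefore be simulated, with extra independent noise, from the observations

$$o^t=-\tfrac{\sqrt m}5\,\xi_tv+g^t,\qquad g^t\sim N(0,I)\ \text{independent}. \tag{11}$$

We give the algorithm these observations and fix its remaining randomness.

Let $E_t$ be the event that $t$ is the first index with $\xi_1^2+\dots+\xi_t^2>25\alpha$. On $E_t$ the vector $\xi=(\xi_1,\dots,\xi_{t-1})$ lies in the ball of radius $5\sqrt\alpha$. Cover this ball by at most $(3/\kappa)^k$ balls of radius $\kappa=\sqrt{2\alpha^5}$ with centers in it. Fix a center $\tilde\xi$. Let $\tilde\Pr$ be the law of the experiment in which $\tilde\xi_j$ replaces $\xi_j$ in (11) for $j<t$. The algorithm is unchanged, and $\xi_j$ still denotes $v^Tx^j$.

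*The auxiliary experiment.* Under $\tilde\Pr$ the $m$ rows of observations are independent. Row $i$ is normal with covariance $I$ and mean $-b_i\tilde\xi/(5\sqrt\alpha)$, a vector of norm at most one. Given the observations, the $b_i$ are independent. Their means $\pi_i$ satisfy $\pi_i\le2\alpha\ell_i$, where $\ell_i$ is the likelihood ratio of $b_i=1$ against $b_i=0$. Since $\tilde{\mathbb E}[\ell_i\mid b_i=1]\le e$,

$$\tilde{\mathbb E}\pi_i^2=\tilde{\mathbb E}\,\pi_ib_i\le2e\alpha^2\le6\alpha^2 .$$

By Hoeffding's inequality, $\|\pi\|\le3\alpha\sqrt m$ except with probability $e^{-18\alpha^4m}$.

The observations determine $X=\operatorname{span}(x^1,\dots,x^t)$. Apply Hoeffding's inequality conditionally to a $1/2$-net of the unit sphere of $X$. It shows that the projection of $b-\pi$ on $X$ has norm at most $2\alpha\sqrt m$, except with probability $5^ke^{-2\alpha^2m}$. Outside these two events, $v$ has a projection of norm at most $5\sqrt\alpha$. Hence

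$$\tilde\Pr(E_t)\le2\cdot5^ke^{-18\alpha^4m}.$$

*The true experiment.* Let $A=E_t\cap\{\|\xi-\tilde\xi\|\le\kappa\}$. Given $v$, the two experiments differ by the predictable shifts $\mu^j=-\frac{\sqrt m}5(\xi_j-\tilde\xi_j)v$. Their likelihood ratio is

$$\mathcal L=\exp\sum_{j<t}\big((\mu^j)^Tg^j-\tfrac12\|\mu^j\|^2\big),$$

where $g^j$ is the noise of the auxiliary experiment. The variable $\mathcal L^2\exp(-\sum\|\mu^j\|^2)$ has mean one under $\tilde\Pr$. On $A$ we have $\sum\|\mu^j\|^2\le m\kappa^2/\alpha=2\alpha^4m$, because $\|v\|^2\le1/\alpha$. By Cauchy–Schwarz,

$$\Pr(A)\le e^{\alpha^4m}\,\tilde\Pr(E_t)^{1/2}\le(2\cdot5^k)^{1/2}e^{-8\alpha^4m}.$$

Summing over $t$ and the centers proves the lemma for small $c_2$. ■

### 4.2 A chain of saddle points

Let $m=\lceil n/2\rceil$, $k=\lceil512\ln n\rceil$ and $Tk\le\lfloor n/2\rfloor$. The variables are

$$x\in[0,1]^m,\qquad y^i\in[-4/\sqrt k,\,4/\sqrt k]^k\quad(i=1,\dots,T).$$

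Any remaining variables lie in $[0,1]$ and do not enter the objective. Let $(H_i,v^i)$ be independent copies of (9). Let $w^i$ be independent and uniform in $\{\pm1/\sqrt k\}^k$, and put $z_i=(w^i)^Ty^i\in[-4,4]$.

With $t_0=20\sqrt\alpha$, fix the following $C^\infty$ functions of one variable.

- $U$ is nonincreasing, vanishes on $(-\infty,\frac12]$ and has slope $-1$ on $[\frac34,\infty)$.
- $B$ is nondecreasing, vanishes on $(-\infty,1]$ and has slope $1$ on $[\frac32,\infty)$.
- $\Theta$ equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$.
- $\chi$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.
- $\phi$ is nondecreasing, equals $0$ on $(-\infty,t_0]$ and $1$ on $[2t_0,\infty)$.

With $\kappa_0=t_0/(1000\|\phi'\|_\infty)$ and a constant $\kappa_1>0$ define

$$h_i=\chi(\|x\|)\Big(\tfrac12x^TH_ix-\kappa_0(z_i+4)\,\phi\big((v^i)^Tx\big)\Big),\qquad G_i=\cos^2\Theta(z_i)\prod_{j<i}\sin^2\Theta(z_j),$$

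$$F(x,y)=B(\|x\|)+\sum_{i=1}^TU(z_i)+\kappa_1\sum_{i=1}^TG_ih_i .$$

The weights $G_i$ select the first stage whose variable $z_i$ is still small. The $\phi$ term pushes $z_i$ upwards once $x$ has moved along $v^i$.

**Lemma 4.3** *There are absolute constants $\kappa_1,C_0,c_3>0$ with the following property. Let all $(H_i,v^i)$ satisfy the conclusions of lemma 4.1. Then the second and third derivatives of $F$ have norm at most $C_0$ on the box, and $F(0)-\inf F\le C_0T$. From every feasible point with $z_T\le1/2$, and for every $0<r\le1/4$, some feasible step of length at most $r$ decreases $F$ by at least $c_3r^2$.*

**Proof:** Each $h_i$ and its first three derivatives are bounded by an absolute constant. To bound $\Gamma=\sum G_ih_i$ independently of $T$, consider the tensor product

$$S(\theta)=\bigotimes_{j=1}^T(\cos\theta_j,\sin\theta_j),\qquad\theta_j=\Theta(z_j).$$

Then $\Gamma=S^T\mathcal DS$, where $\mathcal D$ is diagonal and each diagonal entry is zero or one of the $h_i$. After a unitary change of basis, $S$ has the components $2^{-T/2}\exp(\mathrm i\,\sigma^T\theta)$, $\sigma\in\{\pm1\}^T$. So its $j$-th derivative in a direction $d$ has squared norm

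$$2^{-T}\sum_\sigma(\sigma^Td)^{2j}\le15\|d\|^{2j}\qquad(j\le3).$$

The componentwise map $z\mapsto\theta$ also has bounded derivatives, and $y\mapsto z$ has norm one. By the chain and product rules, $\Gamma$ and its first three derivatives are bounded by an absolute constant. Choose $\kappa_1$ so that $\kappa_1\|\nabla\Gamma\|\le1/2$. The bounds involving $C_0$ follow.

We turn to the descent step. If $z_j\le2$, moving $y^j$ the fraction $r/8$ of the way to the vertex $4w^j$ is a feasible step of length at most $r$. It raises $z_j$ by an amount between $r/4$ and $r$. If some $z_j\in[\frac34,2]$, this step decreases $F$ by at least $r/8$. If $\|x\|\ge2$, a radial step of length $r$ towards the origin decreases $F$ by at least $r/2$.

Otherwise let $i$ be the first index with $z_i<3/4$. For all steps below we have $\Gamma=h_i$ and $\chi=1$. We omit the index of $H$ and $v$ and put $c_4=1/(80(C_1+4))$. By (10), one of the following cases occurs.

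*Case 1: $v^Tx\ge2t_0$.* Raising $z_i$ as above decreases $F$ by at least $\kappa_1\kappa_0r/4$.

*Case 2: $\|x\|\le c_4r$, or $v^Tx<2t_0$ and the second alternative in (10) holds.* Then $\|x\|\le1/2$ and $\hat v^THx\le r/80$. The step $r\hat v$ is feasible and stays in the region $B=0$. It does not increase the $\phi$ term, and it changes $\frac12x^THx$ by at most $r^2/80-r^2/40=-r^2/80$.

*Case 3: $\|x\|>c_4r$ and $x^THx\ge\|x\|^2/25$.* Replace $x$ by $(1-t)x$, where $t=c_4r/(2\|x\|)<1/2$. Then $B$ does not increase, and $\frac12x^THx$ decreases by at least $0.03\,t\|x\|^2$. The $\phi$ term is unchanged unless $v^Tx>t_0$. In that case it increases by at most

$$8\kappa_0\|\phi'\|_\infty\,t\,(v^Tx)^2/t_0\le0.01\,t\|x\|^2 .$$

So $F$ decreases by at least $0.02\,\kappa_1t\|x\|^2\ge0.01\,\kappa_1c_4^2r^2$. ■

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\rho>0$, $0<\gamma\le cL$ and*

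$$\frac1c\le\frac{\rho^2\Delta}{\gamma^3}\le\frac{c\,n}{\ln n}.$$

*Then there are a compact box $\Omega\subset\mathbb R^n$ and a point $x^0\in\Omega$ on which (S) is hard: every randomized algorithm that, for each $f$ satisfying (1), returns a point satisfying (S) with probability at least $1/2$ needs at least $c\,n\rho^2\Delta/\gamma^3$ evaluations in the worst case.*

*Conversely, on any box, $n(1+\frac65\rho^2\Delta/\gamma^3)$ evaluations suffice if the arithmetic is not counted.*

**Proof:** For the upper bound, assemble the Hessian with $n$ products and minimize the left-hand side of (S) globally, as in the methods of [CGT18]. If (S) is violated, the minimizing step decreases $f$ by more than $\frac56\gamma^3/\rho^2$. Repeating this gives the bound.

For the lower bound put $r_0=\min\{1/4,\,c_3/(2C_0)\}$ and $T=\lfloor r_0^3\rho^2\Delta/\gamma^3\rfloor$. If $c$ is small, then $n$ is large, $T\ge1$ and $Tk\le\lfloor n/2\rfloor$. On the correspondingly scaled box, with $x^0=0$, consider

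$$f(\cdot)=\frac{\gamma^3}{C_0r_0^3\rho^2}\,F\Big(\frac{r_0\rho}{\gamma}\,\cdot\Big).$$

Except with probability $Te^{-c_1m}$, lemma 4.3 applies. Then $f$ satisfies (1), since $\gamma/r_0\le L$. At a point with $z_T\le1/2$, some feasible step of length at most $\gamma/\rho$ decreases $f$ by at least $2\gamma^3/\rho^2$. The Taylor error is at most $\gamma^3/(6\rho^2)$, so such a point violates (S).

Put $Q=\lfloor c_2m/2\rfloor$ and consider an algorithm with fewer than $TQ$ evaluations. We work with the unscaled function $F$. Pad the run to $TQ$ evaluations, the last one at its output, and divide them into $T$ consecutive groups of size $Q$. In a simulated run, answer the evaluations of group $i$ with the function $F^{(i)}$. This function arises from $F$ by replacing $z_i,\dots,z_T$ by zero and deleting the $\phi$ term of $h_i$.

The function $F^{(i)}$ depends only on $H_i$ and on the data of the stages before $i$. One evaluation requires at most two products with $H_i$, one of them with the queried $x$. Earlier groups are independent of $(H_i,v^i)$. By lemma 4.2, except with probability $Te^{-c_2m}$, all queries of each group $i$ satisfy

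$$\|x\|\ge3\qquad\text{or}\qquad(v^i)^Tx\le15\sqrt\alpha<t_0. \tag{12}$$

The queries of group $i$ are also independent of $w^j$ for $j\ge i$. By Hoeffding's inequality, each has $z_j>1/2$ with probability at most $e^{-k/128}\le n^{-4}$. Hence, except with probability $1/n$, all queries of each group $i$ satisfy

$$z_j\le1/2\qquad\text{for all }j\ge i. \tag{13}$$

At points satisfying (12) and (13), the functions $F$ and $F^{(i)}$ agree together with their derivatives. By induction, the true run then coincides with the simulated one, and its output has $z_T\le1/2$.

For large $n$, all exceptional events together have probability at most $1/10$. So, with probability at least $9/10$, the function satisfies (1) and the output violates (S). This contradicts a success probability of at least $1/2$ on every admissible function. As $TQ$ is of order $n\rho^2\Delta/\gamma^3$, the theorem follows. ■

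## 5 Conclusion

Under (1), strict complementarity is not needed for a matrix-free second order method. The unscaled reduced Hessian can be made nearly positive semidefinite at a cost that is polylogarithmic in the dimension. Directions that leave degenerate bounds are different. In the range of theorem 4.1, no choice of Lanczos start vectors or of an enlarged set of free variables guarantees (S) with fewer evaluations, up to a constant factor, than forming the whole Hessian in every iteration.

We have not shown that the exponent $9/4$ for (W) is optimal. The order $\epsilon^{-2}$ is necessary for first order points on polytopes, at least for deterministic first order methods [HMT26]. Whether the additional factor $\sqrt{L/\gamma}$ is needed remains open. The constants in (PFA) were chosen to keep the proofs simple, and the method has not been tested numerically.

## References

[AJY19] D. Avdiukhin, C. Jin, and G. Yaroslavtsev. Escaping saddle points with inequality constraints via noisy sticky projected gradient descent. *Workshop on Optimization for Machine Learning*, 2019.

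[Bec17] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[CDHS18] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optimization*, 28:1751–1772, 2018.

[CDHS20] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 184:71–120, 2020.

[CGT18] C. Cartis, N.I.M. Gould, and Ph.L. Toint. Second-order optimality and beyond: characterization and evaluation complexity in convexly constrained nonlinear optimization. *Found. Comput. Math.*, 18:1073–1107, 2018.

[CMW20] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *Conference on Learning Theory*, 2020.

[DDD22] D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. *SIAM J. Optimization*, 32:1958–1983, 2022.

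[DS01] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 317–366. North-Holland, 2001.

[DS65] L.E. Dubins and L.J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Nat. Acad. Sci. USA*, 53:274–275, 1965.

[Fel98] R. Felkel. On a bound constrained optimization technique using second order information. Technical University Darmstadt, 1998.

[HMT26] H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

[LM00] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338, 2000.

[LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Computing*, 44:1573–1582, 2015.

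[LRY+20] S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong. Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems. *Advances in Neural Information Processing Systems*, 33, 2020.

[MK87] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming*, 39:117–129, 1987.

[MT91] J.J. Moré and G. Toraldo. On the solution of large quadratic programming problems with bound constraints. *SIAM J. Optimization*, 1:93–113, 1991.

[OW21] M. O'Neill and S.J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. *IMA J. Numer. Anal.*, 41:84–121, 2021.

[SER18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *ACM Symposium on Theory of Computing*, 2018.

[XW24] Y. Xie and S.J. Wright. Complexity of a projected Newton-CG method for optimization with bounds. *Math. Programming*, 2024. arXiv:2103.15989.
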